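\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\bf Sharp Limits for Separating Many non-Gaussian Independent Components from High-Dimensional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

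\begin{abstract}
In the non-Gaussian independent component model, $p$ observed variables are linear mixtures of $d$ independent non-Gaussian signals and $p-d$ Gaussian noise components. We determine how well affine equivariant methods can separate the signals from $n$ observations when $p/n\to c\in(0,1)$, for any $d=o(n)$. The signals may have different distributions, with uniformly bounded eighth moments and densities of uniformly bounded variation. The signals turn out to decouple. The signal-to-noise ratio of each estimated signal is bounded by the maximizer of a univariate function that involves only $c$ and the distribution of that signal, and the bound jumps to zero at a signal-specific value of $c$. Away from the jumps of the bounds, and if no signal has both skewness and excess kurtosis near zero, one estimate attains all the bounds to any prescribed precision and finds the number of recoverable signals. It uses neither $d$ nor the signal distributions. It consists of a dimension reduction, whose computational cost is exponential, followed by symmetric projection pursuit. When $d$ grows, these statements hold up to an arbitrarily small fraction of the signals.
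\end{abstract}

\section{INTRODUCTION}

\subsection{Independent components in Gaussian noise}

Virta, Nordhausen and Oja \cite{VNO} study the model
\begin{equation}\label{eq:model}
x=\mu+\Omega z,\qquad z=(s_1,\ldots,s_d,z_{d+1},\ldots,z_p)^T,
\end{equation}
where $\Omega$ is invertible, the components of $z$ are independent and standardized, the signals $s_j$ are non-Gaussian and the other components are Gaussian. The model lies between independent component analysis (ICA) and non-Gaussian component analysis \cite{Blanchard}; see also \cite{Risk,Jin}. It poses three tasks: separating the signals from the noise, separating them from each other, and finding their number.

In \cite{VNO} the first two tasks are solved for fixed $p$ by projection pursuit with the index $G_\alpha=\alpha\gamma^2+(1-\alpha)\kappa^2$, where $\gamma$ is the skewness and $\kappa$ the excess kurtosis of a projection. A procedure for the third task is proposed without proof. The squared error found there is of order $p/n$, and simulations follow its growth as noise is added. This raises the questions of how much noise a signal can survive, whether the other signals make it harder to find, and how many signals can be counted when $p/n$ is not small.

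\subsection{Projection pursuit in high dimensions}

If $p$ is proportional to $n$, even pure noise has non-Gaussian projections \cite{BKN,MZ,HSS}. For example, the observation with the largest leverage gives a projection with sample kurtosis at least $p^2/n$. These three papers describe data without signals. For data with signals, rates of convergence and sample complexities are studied in \cite{AuddyYuan,Ricci}.

Exact limits for one non-Gaussian direction in noise with known covariance were predicted with the replica method in \cite{Reimann,Buhot}. Formulas of this kind have been proved for linear and generalized linear models \cite{ReevesPfister,BarbierGLM} and for matrix estimation with fixed rank \cite{LelargeMiolane}. The closest published analogue of our result that we know of is \cite{BKR}, where symmetric matrix factorization with slowly growing rank is reduced to the rank-one problem.

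\subsection{The joint estimation of many signals}

Let $p/n\to c$, $t=1-c$ and $d=o(n)$. We show that the best signal-to-noise ratio with which an affine equivariant estimate can extract $s_j$ is
\begin{equation}\label{eq:main}
\lambda_j=\underset{\lambda\ge0}{\operatorname{argmax}}\left\{\frac t2\log\Big(1+\frac\lambda t\Big)-I\big(s_j;\sqrt\lambda\,s_j+Z\big)\right\},
\end{equation}
where $I$ is mutual information and $Z$ is standard normal. The precise statements are Theorems \ref{theo:converse} and \ref{theo:attain}. Both concern averages over the signals and need Assumptions \ref{assu:law} and \ref{assu:dim}. Attainability also needs Assumption \ref{assu:reg} and a cumulant condition.

For $d=1$, formula \eqref{eq:main} is the affine invariant counterpart of the replica prediction. Our subject is the case of many signals. The other signals do not appear in \eqref{eq:main}, so nothing is lost by not knowing their values, their distributions or their number.

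The proof follows the cavity scheme of \cite{ASS}, as used for inference in \cite{LelargeMiolane}, and an interpolation of Hamilton--Jacobi type \cite{DominguezMourrat}. The posterior is decorrelated with a weak Gaussian side channel, as in \cite{ElAlaouiMontanari}. Two further ingredients give the result for all $d=o(n)$. The first is an inequality that splits a variational problem over $d\times d$ matrices into $d$ univariate ones. The second is a cavity step that adds $k$ observations at once, with $d\ll k\ll n$. In such a step the overlap matrices need to concentrate only in normalized trace norm, and this holds throughout the sublinear range.

\subsection{The structure of the paper}

Sections \ref{sec:nota} and \ref{sec:model} contain the notation and the assumptions. Section \ref{sec:limits} gives the limits of separation and Section \ref{sec:est} an estimate that attains them. Open questions are listed in Section \ref{sec:disc}. All proofs are in the Appendix.

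\section{NOTATION}\label{sec:nota}

\subsection{Univariate quantities}

The letter $Z$ denotes a standard normal variable, vector or matrix, independent of everything else. We write $\KL$ for the Kullback--Leibler divergence, also between random variables. The skewness and excess kurtosis of $s_j$ are $\gamma_j$ and $\kappa_j$. For $Y=\sqrt\lambda s_j+Z$, put $I_j(\lambda)=I(s_j;Y)$ and $\mmse_j(\lambda)=E\Var(s_j\mid Y)$. For $t\in(0,1)$, let
\[
K_j(t)=\max_{\lambda\ge0}\left\{\frac t2\log\Big(1+\frac\lambda t\Big)-I_j(\lambda)\right\},
\]
let $\lambda_j(t)$ be the largest maximizer, and put
\[
a_j(t)=\frac{\lambda_j(t)}{1+\lambda_j(t)},\qquad q_j(t)=\frac{\lambda_j(t)}{t+\lambda_j(t)},\qquad H(x)=-\frac{x+\log(1-x)}2 .
\]
The numbers $a_j$ and $q_j$ will be the optimal squared correlations with $s_j$, for a new observation and within the sample, respectively.

\subsection{Matrix-valued quantities}

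The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_*$. The positive part of a symmetric matrix $A$ is $A_+$, and $P_\cE$ is the orthogonal projection onto a subspace $\cE$. The subscript in $X_c$ means that the columns of $X$ are centered. Finally, $D_t=\diag(q_1(t),\ldots,q_d(t))$.

\section{THE HIGH-DIMENSIONAL MODEL}\label{sec:model}

\subsection{Assumptions}

The rows of $X\in\R^{n\times p}$ are independent observations from \eqref{eq:model}, and $S\in\R^{n\times d}$ holds the corresponding signal values. All parameters, including the signal distributions, may depend on $n$. The constant $C_0$ does not.

\begin{assumption}\label{assu:law}
Each signal has a density with total variation at most $C_0$, and $Es_j^8\le C_0$.
\end{assumption}

\begin{assumption}\label{assu:dim}
As $n\to\infty$, we have $p/n\to c\in(0,1)$ and $1\le d=o(n)$. We write $t=1-c$.
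\end{assumption}

Assumption \ref{assu:law} covers the uniform, exponential and Laplace signals and the normal mixtures used in \cite{VNO}.

\begin{lemma}\label{lem:scalar}
Let Assumption \ref{assu:law} hold, and let $0<t<t'\le\bar t<1$.
\begin{itemize}
\item[(i)] There are positive constants $\lambda_{\min},\lambda_{\max}$, depending only on $C_0$ and $\bar t$, such that $\lambda_j(t)\in\{0\}\cup[\lambda_{\min},\lambda_{\max}]$.
\item[(ii)] The functions $\lambda_j$ and $q_j=1-\mmse_j(\lambda_j)$ are non-decreasing, and
$K_j(t')-K_j(t)\le(t'-t)H(q_j(t'))$.
\item[(iii)] There is $c_j\in(0,1)$ such that $\lambda_j(1-c)$ is positive for $c<c_j$ and zero for $c>c_j$.
\end{itemize}
\end{lemma}

We call $s_j$ \emph{recoverable} if $\lambda_j(t)>0$, and write $d_c$ for the number of recoverable signals. The last assumption, used only where stated, keeps $c$ away from the jumps.

\begin{assumption}\label{assu:reg}
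$\lim_{h\downarrow0}\limsup_n d^{-1}\sum_j\{\lambda_j(t+h)-\lambda_j(t-h)\}=0$.
\end{assumption}

If the signal distributions come from a fixed finite collection, monotonicity shows that Assumption \ref{assu:reg} holds for all but countably many $c$.

\subsection{Equivariant estimates}

Let $V$ be the column space of $X_c$, a $p$-dimensional subspace of $1^\perp\subset\R^n$. It is a maximal invariant under affine transformations of the observations. Given $S$, it is uniformly distributed among the subspaces that contain the columns of $S_c$. We write $P_V$ for its distribution and $P_0$ for the uniform distribution, which is its distribution for Gaussian data.

\begin{definition}
An estimate $\hat W$ with $p$ columns is \emph{affine equivariant} if the column space of $X_c\hat W^T$ is a function of $V$ and, possibly, of an independent random seed.
\end{definition}

This includes all signal separation functionals of \cite{VNO}. For a new observation $x$, with $\hat W$ held fixed, let $R_j^2(\hat W)$ be the squared multiple correlation between $s_j$ and $\hat Wx$. It bounds the squared correlation of $s_j$ with every single estimated component.

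\section{THE LIMITS OF SEPARATION}\label{sec:limits}

We start with the inequality behind the decoupling. It plays the role that Theorem 5.1 of \cite{VNO} plays for cumulants, and it is related to the entropy inequality of \cite{ZamirFeder}.

\begin{theorem}\label{theo:ineq}
Let Assumption \ref{assu:law} hold and let $s=(s_1,\ldots,s_d)^T$. For every $t\in(0,1)$ and every positive semidefinite $d\times d$ matrix $\Lambda$,
\[
\frac t2\log\det\Big(I_d+\frac\Lambda t\Big)-I\big(s;\Lambda^{1/2}s+Z\big)\le\sum_{j=1}^dK_j(t).
\]
\end{theorem}

The inequality leads to the following result, by which the affine invariant evidence against normality is a sum over the signals.

\begin{theorem}\label{theo:kl}
Under Assumptions \ref{assu:law} and \ref{assu:dim},
\[
\KL(P_V\|P_0)=n\sum_{j=1}^dK_j(t)+o(nd).
\]
\end{theorem}

An accurate estimate would force the divergence to grow quickly when noise components are removed. Theorem \ref{theo:kl} limits this growth, and hence the accuracy.

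\begin{theorem}\label{theo:converse}
Let Assumptions \ref{assu:law} and \ref{assu:dim} hold. Let $\hat W$ be affine equivariant with at most $r_0d$ rows, where $r_0$ is fixed. The estimate may depend on $d$ and on the signal distributions. Then, for every $h\in(0,c)$,
\[
\frac1d\sum_{j=1}^dE\big(R_j^2(\hat W)-a_j(t+h)\big)_+\to0 .
\]
Under Assumption \ref{assu:reg} this also holds with $h=0$.
\end{theorem}

\begin{remark}\label{rem:oracle}
The bound for a single estimate of $s_j$ also holds for an oracle that is given the sample values of all other signals. Such an oracle can be simulated in the model with the one signal $s_j$ and $p-d$ noise components, by generating the other signals artificially. Deleting their coefficients from the estimate can only increase its correlation with $s_j$, and Theorem \ref{theo:converse} with $d=1$ applies.
\end{remark}

\section{ESTIMATING THE SIGNALS AND THEIR NUMBER}\label{sec:est}

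\subsection{The estimate}

Fix a small $\varepsilon>0$, a weight $\alpha\in[0,1]$ and a threshold $\theta>0$. Put $k=\lfloor\varepsilon n\rfloor$, $n_1=n-k$ and $L=\lceil1/\varepsilon\rceil$. Let $\mathcal G$ be a finite set of densities such that every standardized density $f$ allowed by Assumption \ref{assu:law} has $\min_{g\in\mathcal G}\KL(f\|g)\le\varepsilon^9$. Such a set exists by Lemma \ref{lem:net}.

In the \emph{working model with $r$ signals}, the $r$ signal densities are drawn independently and uniformly from $\mathcal G$, and $n_1$ observations are generated in dimension $p+k$. Let $\pi_r(\cdot\mid V^+)$ be the conditional distribution, in this model, of the signal matrix given the centered column space $V^+$.

\begin{algorithm}\label{algo}\leavevmode
\begin{enumerate}
\item Let $V$ be the centered column space of the first $n_1$ observations. Append $k$ artificial standard normal variables, and let $V^+\supset V$ be the new centered column space.
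\item For each $r=1,\ldots,p$, generate $\lceil\exp(\varepsilon^6nr)\rceil$ independent \emph{candidates of order $r$}. A candidate is the span of the centered columns of $L$ independent draws from $\pi_r(\cdot\mid V^+)$. The zero subspace is the candidate of order $0$.
\item Choose the candidate $\hat\cE$ that maximizes $\operatorname{score}(\cE)-\varepsilon r$, where $r$ is its order and
\[
\operatorname{score}(\cE)=\dim\cE-\frac{p+k}k\tr\{(P_{V^+}-P_V)P_\cE\}.
\]
Take linear combinations of the original variables whose centered values in the first $n_1$ observations form a basis of $P_V\hat\cE$.
\item Evaluate these combinations on the last $k$ observations, and standardize them with their sample mean and covariance matrix. For a unit vector $u$, let $m_3(u)$ and $m_4(u)$ be the third and fourth sample moments of the projections on $u$, clipped to $[-1/\varepsilon,1/\varepsilon]$. Put $\hat G(u)=\alpha m_3(u)^2+(1-\alpha)(m_4(u)-3)^2$.
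\item Maximize $\sum_l\{\hat G(u_l)-\theta\}$ over orthonormal systems of all sizes. Return the size $\hat d$ of the maximizer and the corresponding $\hat d\times p$ unmixing matrix $\hat W$.
\end{enumerate}
\end{algorithm}

If the covariance matrix in step 4 is singular, we return $\hat d=0$. Ties are broken by rules that depend only on the subspaces and the component values, so the estimate is affine equivariant.

Step 3 favors subspaces that load little on the artificial variables. The idea of using artificial noise in this way comes from \cite{LuoLi}. Steps 4 and 5 are the symmetric projection pursuit of \cite{VNO}, with clipping and with a fixed price for each component.

\subsection{Its limiting accuracy}

A \emph{matching} assigns distinct rows of $\hat W$ to some of the signals. Let $\rho_j^2$ be the squared correlation, for a new observation, between $s_j$ and the component assigned to it, with $\rho_j^2=0$ if there is none. Put
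\[
\Delta(\hat W)=\min_{\text{matchings}}\sum_{j=1}^d|\rho_j^2-a_j(t)|.
\]

\begin{theorem}\label{theo:attain}
Let Assumptions \ref{assu:law}--\ref{assu:reg} hold, and let $\alpha\gamma_j^2+(1-\alpha)\kappa_j^2\ge1/C_0$ for all $j$. There is $\theta_0>0$, depending only on $C_0$ and $c$, such that for all $\theta\in(0,\theta_0]$ and $\delta>0$ the output of Algorithm \ref{algo} satisfies
\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}P\big(|\hat d-d_c|+\Delta(\hat W)>\delta d\big)=0 .
\]
\end{theorem}

For fixed $d$ this gives $\hat d=d_c$ and the optimal accuracy for every signal, with probability arbitrarily close to one. By Remark \ref{rem:oracle}, the estimate then does as well for each signal as an oracle that knows all the others.

The performance index of \cite{VNO} for an estimate with $d$ rows is
\[
D^2(\hat W)=d^{-1}\inf_T\|T\hat W\Omega-(I_d,0)\|^2,
\]
where $T$ has exactly one non-zero element in each row and column. Its optimal value can now be given explicitly.

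\begin{corollary}\label{cor:mdi}
Under the assumptions of Theorem \ref{theo:attain}, put
\[
D_*^2=\frac1d\sum_{j=1}^d\frac1{1+\lambda_j(t)} .
\]
Every affine equivariant estimate with $d$ rows has $D^2\ge D_*^2-o_P(1)$. The output of Algorithm \ref{algo}, truncated or padded with zeros to $d$ rows, satisfies $\lim_{\varepsilon\downarrow0}\limsup_nP(D^2>D_*^2+\delta)=0$ for all $\delta>0$.
\end{corollary}

\section{DISCUSSION}\label{sec:disc}

When the number of signals is sublinear, separating them from each other costs nothing to first order. The noise alone determines the error, and each signal has its own threshold. Once a suitable subspace has been found, symmetric projection pursuit with third and fourth cumulants reaches the limit.

Several questions remain. Algorithm \ref{algo} takes exponential time, and we make no claim about polynomial-time methods. The bounds concern affine equivariant estimates only. For growing $d$ we control averages over the signals, and not the worst signal. We have not analyzed the deflation-based approach or the sequential test of \cite{VNO}. Finally, if $d$ is proportional to $n$, the recovered signals occupy a positive fraction of the dimensions. We then expect the signals to interact, and our proof does not apply.

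\appendix
\section{APPENDIX}

\subsection{Notation and tools}

Constants $C$ may depend on $C_0$, on the limiting dimension ratios and on $\theta$. Put $U=S_c(S_c^TS_c)^{-1/2}$. Since $|1-\sqrt x|\le|1-x|$ and the fourth moments are bounded,
\begin{equation}\label{eq:US}
E\|U-S/\sqrt n\|^2=O(d^2/n)=o(d).
\end{equation}
The proofs use side information $y=S\diag(\sqrt{\eta_j})+Z$ with \emph{levels} $\eta_j\ge0$. We write
\[
M=E(U\mid V,y),\qquad \Pi=E(UU^T\mid V,y),\qquad Q=M^TM,
\]
so that $MM^T\preceq\Pi\preceq I$. For a subspace $\cE\subset\R^n$, put $A(\cE)=U^TP_\cE U$. We use the following known facts.

\begin{itemize}
\item[(T1)] If $Y_l=\sqrt{\eta_l}\,s_l+Z_l$ for a square integrable vector $s$, then $\partial I(s;Y)/\partial\eta_l=\frac12E\Var(s_l\mid Y)$. If all levels equal $\eta$, the derivative of $E\tr\Cov(s\mid Y)$ is $-E\|\Cov(s\mid Y)\|^2$ \cite{GSV,ElAlaouiMontanari}.
\item[(T2)] If $S$ is $n\times d$ with i.i.d.\ rows and independent standardized elements with bounded eighth moments, and $d=o(n)$, then $\|S^TS/n-I\|_\op\to0$ in probability. This is a special case of \cite{Tikhomirov}.
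\item[(T3)] An $m$-dimensional orthogonal projection of a vector with independent components, whose densities are bounded by $C_0$, has a density bounded by $C^m$ \cite{RV}.
\item[(T4)] For $A,B\succeq0$, we have $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|_*$ \cite{PowersStormer}.
\item[(T5)] An $\ell$-Lipschitz function of a Haar matrix in $SO(N)$ deviates from its mean by more than $x$ with probability at most $2\exp(-Nx^2/(C\ell^2))$ \cite{Meckes}.
\item[(T6)] Let $W_m(\nu)$ be the standard Wishart distribution. If $\Psi\sim W_m(\nu)$ and $O$ has $r$ orthonormal columns, then $(O^T\Psi^{-1}O)^{-1}\sim W_r(\nu-m+r)$ \cite{Muirhead}. Let $N\in\R^{a\times b}$, $a>b$, and $Z\in\R^{k\times b}$ be standard normal. Given the column space of $N$, the matrix $Z(N^TN)^{-1}N^T$ is distributed as $\Psi^{-1/2}G$, where $\Psi\sim W_k(a-b+k)$ and $G$ has independent standard normal rows in that space, independent of $\Psi$ \cite{Dickey}.
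\end{itemize}
A direct computation also gives $\KL(\chi^2_\nu\|\chi^2_{\nu+d})=O(d^2/\nu)$.

\begin{lemma}\label{lem:net}
For $t\in(0,1]$ and $\delta>0$, there is a finite set of bounded Lipschitz functions $\tau$ with $Ee^{\tau(Z)}=1$ and the following property. Every standardized $s$ allowed by Assumption \ref{assu:law} satisfies $E\tau(\sqrt t s)\ge\KL(\sqrt ts\|Z)-\delta$ for one of them.
\end{lemma}

\begin{proof}
The densities are bounded by $C_0$, and by Helly's theorem and the moment bound they form a compact subset of $L^1$. Entropy is continuous on this set. Indeed, bounded convergence applies on bounded intervals, and $|f\log f|\le C(1+|x|)(f+e^{-|x|})$ controls the tails. For each density, the Donsker--Varadhan formula gives a function $\tau$ with error at most $\delta/2$. The same function has error at most $\delta$ in a neighborhood, and finitely many neighborhoods cover the set.
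\end{proof}

For $t=1$ and $\delta=\varepsilon^9$, the products of the functions $e^\tau$ with the standard normal density form a suitable set $\mathcal G$.

\subsection{Proofs of Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
The objective vanishes at zero, and by (T1) its derivative is $\frac12\{t/(t+\lambda)-\mmse_j(\lambda)\}$.

(i) The entropy of $s_j$ is at least $-\log C_0$, so the entropy power inequality gives $I_j(\lambda)\ge\frac12\log(1+\lambda/C)$. The objective is therefore negative for large $\lambda$.

Next put $g(Y)=E(s_j^2\mid Y)-1$. Then $Eg^2$ is the integral of $(s_j^2-1)g(Y)$ against the difference between the joint distribution of $(s_j,Y)$ and the product of its marginals. The Cauchy--Schwarz and Pinsker inequalities, with the eighth moment bound and $I_j(\lambda)\le\lambda/2$, give $Eg^2\le C\lambda^{1/4}$. By (T1),
\[
-\mmse_j'(\lambda)\le1+Eg^2\le1+C\lambda^{1/4}.
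\]
Hence the objective is strictly decreasing as long as $(1+C\lambda^{1/4})(t+\lambda)<1$. This proves (i).

(ii) The derivative of the objective increases with $t$, so $\lambda_j$ is non-decreasing. Stationarity gives $q_j=1-\mmse_j(\lambda_j)$, which also holds if $\lambda_j=0$. Thus $q_j$ is non-decreasing. Put $\lambda'=\lambda_j(t')$, $q'=q_j(t')$ and $\lambda=\lambda't/t'$. Concavity of $I_j$ gives
\[
I_j(\lambda)\le I_j(\lambda')-\tfrac12(\lambda'-\lambda)(1-q')=I_j(\lambda')-\tfrac12(t'-t)q' .
\]
Evaluating the objective for $t$ at $\lambda$ yields $K_j(t)\ge K_j(t')-(t'-t)H(q')$.

(iii) Since $s_j$ is non-Gaussian, $I_j(1)<\frac12\log2$, so $K_j(t)>0$ for $t$ near one. For $t\le1/2$ the objective is negative on a fixed interval $(0,\lambda_0]$. For small $t$ it is also negative beyond $\lambda_0$, by the lower bound on $I_j$. Monotonicity completes the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:limits}}

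\begin{proof}[Proof of Theorem \ref{theo:ineq}]
Let $\Lambda=\sum_l\ell_lv_lv_l^T$ be a spectral decomposition, and put $\Lambda_u=\sum_l\min(\ell_l,u)v_lv_l^T$. Since $\Lambda_u\preceq uI$, the observation $\Lambda_u^{1/2}s+Z$ can be simulated from $\sqrt us+Z$. Its mean squared error matrix therefore dominates that of the latter, which is $\diag(\mmse_j(u))$ by independence. Applying (T1) in the basis $(v_l)$ gives
\[
I(s;\Lambda^{1/2}s+Z)\ge\frac12\int_0^\infty\sum_{l:\ell_l>u}\sum_jv_{lj}^2\mmse_j(u)\,du=\sum_{l,j}v_{lj}^2I_j(\ell_l).
\]
The matrix $(v_{lj}^2)$ is doubly stochastic. Hence the left side of the claim is at most
\[
\sum_{l,j}v_{lj}^2\Big\{\frac t2\log\Big(1+\frac{\ell_l}t\Big)-I_j(\ell_l)\Big\}\le\sum_jK_j(t).\qedhere
\]
\end{proof}

For Theorem \ref{theo:kl} we need three lemmas. Let $\Phi(p,\eta)$ be the divergence of the distribution of $(V,y)$ from the product of $P_0$ and the standard normal distribution. By data processing it is $O(nd)$ for bounded levels, and it is non-increasing in $p$. Moreover,
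\begin{equation}\label{eq:Phi}
\Phi(p,\eta)=\KL(P_V\|P_0)+\frac n2\sum_j\eta_j-I(S;y\mid V),\qquad
\frac{\partial\Phi}{\partial\eta_j}=\frac12E\|E(S_j\mid V,y)\|^2,
\end{equation}
where $S_j$ is the $j$th column. By \eqref{eq:US}, the derivatives differ from $\frac n2EQ_{jj}$ by errors whose absolute sum is $o(nd)$.

\begin{lemma}\label{lem:remove}
If $p-k'\ge n/C$, then
\[
\Phi(p-k',\eta)-\Phi(p,\eta)\ge k'\{E\tr H(\Pi)-O(d^2/n)\}.
\]
Also $E\tr H(\Pi)\ge E\tr H(Q)\ge\sum_jH(EQ_{jj})$.
\end{lemma}

\begin{proof}
Let $V'\subset V$ be obtained by deleting $k'$ noise components. Given $(V',y)$, the space $V$ is a uniform extension of $V'$, both in the model and for Gaussian data. By the chain rule, the left side is the expected divergence between the two conditional distributions of $V'$ given $(V,y)$.

The complement of $V'$ in $V$ can be generated by $k'$ Gaussian vectors. In the model they are independent given $(S,V)$, with covariance $P_V-UU^T$. For Gaussian data their covariance is $P_V$. Given $(V,y)$, each vector has covariance $P_V-\Pi$ in the model. Since the normal distribution maximizes entropy, the divergence for the $k'$ vectors is at least $k'\tr H(\Pi)$.

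Given their span, the vectors are determined by a uniform orthonormal basis and an independent Gram matrix. The latter is $W_{k'}(p-d)$ in the model and $W_{k'}(p)$ for Gaussian data. By Bartlett's decomposition it contributes $O(k'd^2/n)$ to the divergence. This proves the first claim. The second holds because $H$ is increasing and convex, with $H(0)=0$.
\end{proof}

\begin{lemma}\label{lem:lower}
For levels $\eta_j\in[0,1]$,
\[
\Phi(p,\eta)\ge n\sum_j\{K_j(t)+\eta_jq_j(t)/2\}-o(nd).
\]
\end{lemma}

\begin{proof}
Write $\lambda_j=\lambda_j(t)$ and $b_j=\lambda_j/2-(t/2)\log(1+\lambda_j/t)$. Then $tH(x)\ge\lambda_jx/2-b_j$ for $x\in[0,1)$. Let $m=n-1-p$, let $N_u$ be Poisson with mean $u(m-n^{2/3})$, and put
\[
\phi(u)=E\,\Phi\big(n-1-\min(N_u,m),\ \eta+(1-u)\lambda\big),\qquad0\le u\le1 .
\]
The event $N_u\ge m$ has vanishing probability, and $m/n\to t$. By Lemma \ref{lem:remove}, the Poisson variable contributes at least $n\sum_j(\lambda_jEQ_{jj}/2-b_j)-o(nd)$ to $\phi'(u)$. By \eqref{eq:Phi}, the levels contribute $-n\sum_j\lambda_jEQ_{jj}/2+o(nd)$. Hence
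\[
\Phi(p,\eta)\ge\phi(1)\ge\phi(0)-n\sum_jb_j-o(nd).
\]
At $u=0$ we have $V=1^\perp$, so $\phi(0)=n\sum_j\psi_j(\lambda_j+\eta_j)$ with $\psi_j(\lambda)=\lambda/2-I_j(\lambda)$. The function $\psi_j$ is convex, $\psi_j'(\lambda_j)=q_j/2$ and $\psi_j(\lambda_j)-b_j=K_j$. The claim follows.
\end{proof}

In the next lemma and in the proof of Theorem \ref{theo:kl}, we take $\mu=0$ and define $V$ and $U$ \emph{without centering}. The centered subspace is a function of the uncentered one, so this can only increase the divergence.

Fix $\eta_0\in(0,1]$. Let all levels equal one uniform variable on $(0,\eta_0)$, which is included in $y$. Put
\[
F(n,p)=E\KL(P_{V\mid y}\|P_0),\qquad e(n,p)=\frac1{nd}E\|S-E(S\mid V,y)\|^2 .
\]
Convexity and data processing give $\KL(P_V\|P_0)\le F(n,p)\le Cnd$, and show that $F$ increases with $n$ and decreases with $p$. By exchangeability of the observations, $e$ decreases with $n$. Lemma \ref{lem:remove} holds for $F$, with the same proof.

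\begin{lemma}\label{lem:cavity}
Let $p/n\to c$, $d/k\to0$, $k/n\to0$ and $k'/k\to c$. Then $F(n+k,p)-F(n,p-k')\le Ckd$. If in addition $e(n,p)-e(n+k,p)\to0$, then
\[
F(n+k,p)-F(n,p-k')\le k\sum_jK_j(t)+\{\eta_0/2+o(1)\}kd .
\]
\end{lemma}

\begin{proof}
We may take $\Omega=I$, so that $X=(S,N)$. Let $\tilde X=(\tilde S,\tilde N)$ hold $k$ new observations. The new column space is the graph over $V$ of the linear map $\Xi=\tilde X(X^TX)^{-1}X^T$, and $\Xi S=\tilde S$. The side information on $\tilde S$ has mutual information at most $kd\eta_0/2$ with $\tilde S$. Let $P_0^\Xi$ be the distribution of $\Xi$ given $V$ for Gaussian data. The chain rule gives
\begin{equation}\label{eq:chain}
F(n+k,p)-F(n,p)\le E\KL(P_{\Xi\mid V,S}\|P_0^\Xi)-I(S;\Xi\mid V,y)+kd\eta_0/2 .
\end{equation}

\emph{Step 1: the first term.} Write $N=Ub+N_\perp$, where $b=U^TN$ is standard normal and independent of $(S,N_\perp)$. Since $\Xi U=\tilde S(S^TS)^{-1/2}$ and $\Xi N_\perp=\tilde N-\Xi Ub$, fact (T6) gives the representation
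\begin{equation}\label{eq:Xi}
\Xi=\tilde S(S^TS)^{-1/2}U^T+\{I_k+\tilde S(S^TS)^{-1}\tilde S^T\}^{1/2}\Psi^{-1/2}G .
\end{equation}
Given $(S,V,y)$, the matrices $\tilde S$, $\Psi$ and $G$ are independent, $\Psi\sim W_k(n-p+k)$, and the rows of $G$ are independent $N(0,P_V-UU^T)$.

First let $k=1$ and $\nu=n-p+1$, and write $\xi=U^T\Xi^T$. Under $P_0^\Xi$, the vector $\Xi^T$ is a standard normal vector in $V$ divided by $\chi_\nu$. Thus $\xi$ has the density
\[
C_{\nu,d}(1+\|\xi\|^2)^{-(\nu+d)/2},\qquad\log C_{\nu,d}=\frac d2\log\frac\nu{2\pi}+o(d).
\]
Given $\xi$, the rest of $\Xi$ is as in \eqref{eq:Xi}, with $\chi^2_{\nu+d}$ in place of $\Psi\sim\chi^2_\nu$. That difference contributes $O(d^2/n)$. Writing $\operatorname{Ent}$ for differential entropy, the expected divergence is therefore at most
\[
-\sum_j\operatorname{Ent}(s_j)+\frac12E\log\det(S^TS)-\log C_{\nu,d}+\frac{\nu+d}2E\tr(S^TS)^{-1}+o(d).
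\]
By Jensen's inequality, $E\log\det(S^TS)\le d\log n$. The $j$th diagonal element of $(S^TS)^{-1}$ is $\zeta_j^{-2}$, where $\zeta_j$ is the distance from $S_j$ to the span of the other columns. Fact (T2) gives $\zeta_j^2/n\to1$ in probability, and (T3) gives $P(\zeta_j\le x\sqrt n)\le(Cx)^{n-d+1}$. Hence $E\tr(S^TS)^{-1}=\{1+o(1)\}d/n$. The bound thus equals $\sum_j\KL(\sqrt ts_j\|Z)+o(d)$.

For general $k$ we add the observations one at a time and use the chain rule. This gives
\begin{equation}\label{eq:first}
E\KL(P_{\Xi\mid V,S}\|P_0^\Xi)\le k\sum_j\KL(\sqrt ts_j\|Z)+o(kd).
\end{equation}
The first claim follows from \eqref{eq:chain}, \eqref{eq:first} and monotonicity in $p$.

\emph{Step 2: overlaps.} We extend the joint distribution of all the variables above by a matrix $S'$ in two ways. Under $\mathbb P$, we draw $S'$ from the posterior of $S$ given $(V,y,\Xi)$. Under $\mathbb P_*$, we draw it from the posterior given $(V,y)$. Then
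\[
\KL(\mathbb P\|\mathbb P_*)=I(S;\Xi\mid V,y).
\]
Define $U'$ from $S'$ as $U$ is defined from $S$, and put $R=U'-M$. We claim that
\begin{equation}\label{eq:gram}
E\|(U-M)^TM\|_*+E_{\mathbb P}\|R^TM\|_*+E_{\mathbb P}\|R^TU\|_*=o(d).
\end{equation}
Let $R_0=\{S-E(S\mid V,y)\}/\sqrt n$ and $\mathcal C=E(R_0R_0^T\mid V,y)$. Integrating (T1) over the level gives $E\|\Cov(\operatorname{vec}S\mid V,y)\|^2\le nd/\eta_0$. The matrix $n\mathcal C$ is the sum of the $d$ diagonal blocks of this covariance matrix, so
\[
E\|\mathcal C\|^2\le d^2/(n\eta_0)=o(d).
\]
Hence $E\|R_0^TM\|^2=E\tr(\mathcal CMM^T)\le\sqrt d\,E\|\mathcal C\|=o(d)$. We have $\|A\|_*\le\sqrt d\|A\|$ for $d\times d$ matrices, and $\|A^TB\|_*\le\|A\|\|B\|$ in general. With \eqref{eq:US}, these bound the first term of \eqref{eq:gram}. The second term equals the first.

Now let $R_1$ and $R_1'$ be the residuals of $S/\sqrt n$ and $S'/\sqrt n$ from their mean given $(V,y,\Xi)$, and let $\mathcal C_1$ be the analogue of $\mathcal C$. Under $\mathbb P$ the residuals are conditionally independent, so the same argument gives
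\[
E_{\mathbb P}\|R_1^TR_1'\|^2=E\|\mathcal C_1\|^2=o(d).
\]
Also $E\|R_1-R_0\|^2\le d\{e(n,p)-e(n+k,p)\}=o(d)$. Therefore $E_{\mathbb P}\|R^T(U-M)\|_*=o(d)$, which proves \eqref{eq:gram}.

\emph{Step 3: a good event.} Put
\[
\Gamma=\sqrt t\,\tilde SU^T+G .
\]
By \eqref{eq:Xi} and (T2), $\sqrt{n-p}\,\Xi=\sqrt t\,\tilde SJ_1U^T+J_2G$, where $J_1$ and $J_2$ tend to identity matrices in operator norm, in probability. Since $d=o(k)$, we have $\|\tilde S\|_\op\le2\sqrt k$ with probability tending to one.

Under $\mathbb P$ the pair $(S',\Xi)$ is distributed as $(S,\Xi)$. So $\tilde S'=\Xi S'$ is distributed as $\tilde S$, and $\|\sqrt{n-p}\,\Xi U'-\sqrt t\,\tilde S'\|_\op=o_P(\sqrt k)$. Solving for $GU'$ shows that $\|GU'\|_\op\le C\sqrt k$ with probability tending to one, and hence that
\begin{equation}\label{eq:newsignal}
\|\Gamma U'-\sqrt t\,\tilde S'\|_\op=o_P(\sqrt k).
\end{equation}
Given $(S,V,y)$, the $k\times d$ matrix $GM$ has independent Gaussian rows with covariance at most $I$. Consequently, for some $\delta_n\to0$, the event
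\[
\mathcal O=\Big\{\|\tilde S\|_\op+\|GR\|_\op+\|GM\|_\op\le C\sqrt k,\quad\|R^TU\|_*+\|R^TM\|_*\le\delta_nd\Big\}
\]
satisfies $\mathbb P(\mathcal O)\to1$.

\emph{Step 4: the mutual information.} Fix $\delta,\sigma\in(0,1)$. Choose $\tau_j$ for $s_j$ from Lemma \ref{lem:net}, and for $x\in\R^d$ put
\[
\tau(x)=\sum_j\tau_j(x_j),\qquad\bar\tau(x)=\log E_Z\exp\tau\big(x+(I-Q+\sigma^2I)^{1/2}Z\big).
\]
Both functions are bounded by $C_\delta d$ and have Lipschitz constants at most $C_\delta\sqrt d$. With the subscript $i$ denoting rows, define
\[
\mathcal T=\sum_{i=1}^k\big\{\tau((\Gamma U')_i)-\bar\tau((\Gamma M)_i)\big\}.
\]
We show that
\begin{equation}\label{eq:expmoment}
E_{\mathbb P_*}(e^{\mathcal T};\mathcal O)\le\exp[\{C_\delta\sigma+o(1)\}kd].
\end{equation}
Condition on $(V,y,S,S',\tilde S)$, assumed to satisfy the restrictions in $\mathcal O$. Under $\mathbb P_*$ this leaves the distribution of $G$ unchanged. Put
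\[
Y=(Y_1,Y_2)=(GR,GM)+\sigma Z\in\R^{k\times2d}.
\]
Its rows are independent $N(0,\Sigma)$, where $\Sigma=(R,M)^T(I-UU^T)(R,M)+\sigma^2I$. Let
\[
\Sigma_0=\diag\big(I-Q,\ M^T(I-UU^T)M\big)+\sigma^2I .
\]
Since $R^TR=I-Q-R^TM-M^TR$, we have $\|\Sigma-\Sigma_0\|_*\le C\delta_nd$. Both matrices dominate $\sigma^2I$. On the set $\|Y\|_\op\le C\sqrt k$, the logarithm of the ratio of the densities of $Y$ under $\Sigma$ and $\Sigma_0$ is therefore at most
\[
\frac k2|\log\det\Sigma-\log\det\Sigma_0|+\frac12\|Y\|_\op^2\|\Sigma^{-1}-\Sigma_0^{-1}\|_*\le C\sigma^{-4}\delta_nkd .
\]
Put $B_0=\sqrt t\,\tilde SU^TM$ and
\[
\mathcal T_0=\sum_{i=1}^k\big\{\tau((B_0+Y_2+Y_1)_i)-\bar\tau((B_0+Y_2)_i)\big\}.
\]
Under $\Sigma_0$ the matrices $Y_1$ and $Y_2$ are independent, and $Ee^{\mathcal T_0}=1$ by the definition of $\bar\tau$.

On the other hand, $\Gamma M=B_0+GM$ and $\Gamma U'=\Gamma M+GR+\sqrt t\,\tilde SU^TR$. On $\mathcal O$ the last term has squared norm at most $C\delta_nkd$. The event $\|Z\|_\op\le C\sqrt k$ is independent of $(\mathcal T,\mathcal O)$ and has probability at least $1/2$. On its intersection with $\mathcal O$, we have $\|Y\|_\op\le C\sqrt k$, and the Lipschitz bounds give $\mathcal T\le\mathcal T_0+\{C_\delta\sigma+o(1)\}kd$. Changing the measure from $\Sigma$ to $\Sigma_0$ proves \eqref{eq:expmoment}.

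We now apply the Donsker--Varadhan inequality to $\mathcal T1_{\mathcal O}$. Using $|\mathcal T|\le C_\delta kd$, \eqref{eq:newsignal} and \eqref{eq:expmoment}, we get
\[
I(S;\Xi\mid V,y)\ge k\sum_jE\tau_j(\sqrt ts_j)-kE\bar\tau((\Gamma M)_1)-\{C_\delta\sigma+o(1)\}kd .
\]
Together with \eqref{eq:chain}, \eqref{eq:first} and the choice of the $\tau_j$, this gives
\begin{equation}\label{eq:increment}
F(n+k,p)-F(n,p)\le kE\bar\tau((\Gamma M)_1)+\{\eta_0/2+\delta+C_\delta\sigma+o(1)\}kd .
\end{equation}

\emph{Step 5: conclusion.} Given $(S,V,y)$, the row $(\Gamma M)_1$ is distributed as
\[
\sqrt t\,M^TUs+(Q-M^TUU^TM)^{1/2}Z,
\]
where $s$ is a new signal vector. Put $Q_\sigma=(1-\sigma^2)Q$. We replace this vector by $Q_\sigma^{1/2}w$, where
\[
w=\sqrt t\,Q_\sigma^{1/2}s+(I-Q_\sigma)^{1/2}Z,
\]
and we replace the covariance matrix in the definition of $\bar\tau$ by $I-Q_\sigma$. By \eqref{eq:gram}, (T4) and the Lipschitz bounds, these changes alter $E\bar\tau$ by at most $\{C_\delta\sigma+o(1)\}d$.

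The modified function satisfies $E_Z\exp\bar\tau(Q_\sigma^{1/2}Z)=Ee^{\tau(Z)}=1$. Given $Q$, its expectation at $Q_\sigma^{1/2}w$ is therefore at most $\KL(w\|Z)$. With $\Lambda=tQ_\sigma(I-Q_\sigma)^{-1}$ we have $w=(I-Q_\sigma)^{1/2}(\Lambda^{1/2}s+Z)$, so
\begin{align*}
\KL(w\|Z)&=-\frac12\log\det(I-Q_\sigma)-\frac c2\tr Q_\sigma-I(s;\Lambda^{1/2}s+Z)\\
&=c\tr H(Q_\sigma)+\frac t2\log\det\Big(I+\frac\Lambda t\Big)-I(s;\Lambda^{1/2}s+Z).
\end{align*}
By Theorem \ref{theo:ineq}, this is at most $c\tr H(Q_\sigma)+\sum_jK_j(t)$. Lemma \ref{lem:remove} gives
\[
F(n,p-k')-F(n,p)\ge ck\,E\tr H(Q_\sigma)-o(kd).
\]
Subtracting this from \eqref{eq:increment} cancels the terms involving $H$. Letting $\sigma\to0$ and then $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:kl}]
The lower bound is Lemma \ref{lem:lower} with $\eta=0$. For the upper bound, put $k=\lceil\sqrt{nd}\rceil$, $J=\lceil n/k\rceil$ and $k'=\lfloor p/J\rfloor$. Then $J\to\infty$ and $k'/k\to c$. Write $F_{i,l}=F(ik,lk')$ and $e_{i,l}=e(ik,lk')$. Fix $\beta\in(0,1)$ and consider $\beta J\le l<J$ and $1\le r\le\sqrt J$.

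For each $l$, the non-negative numbers $e_{l+r,l+1}-e_{l+r+1,l+1}$ sum over $r$ to at most one. Hence there is an $r$ for which they are at most $J^{-1/4}$ for all but $O(J^{3/4})$ values of $l$.

For this $r$, apply Lemma \ref{lem:cavity} with sample size $(l+r)k$ and dimension $(l+1)k'$. The ratio of the two tends to $c$ uniformly in $l$. Since the lemma holds along every sequence, its error is uniform. Thus
\[
F_{l+r+1,l+1}-F_{l+r,l}\le k\sum_jK_j(t)+\{\eta_0/2+o(1)\}kd,
\]
except for $o(J)$ values of $l$, for which the difference is at most $Ckd$. The initial value of $F_{l+r,l}$ is at most $C\beta nd$ for large $n$. Summing over $l$ and using monotonicity gives
\[
\KL(P_V\|P_0)\le F(n,p)\le F_{J+r,J}\le n\sum_jK_j(t)+\{C\beta+\eta_0/2+o(1)\}nd .
\]
Both $\beta$ and $\eta_0$ are arbitrary.
\end{proof}

From now on $V$ and $U$ are centered again. Let all levels of $y$ equal a fixed $\eta\in(0,1]$. Then, for all weights $w_j\in[0,1]$,
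\begin{equation}\label{eq:overlap}
\sum_jw_j\{EQ_{jj}-q_j(t)\}\ge-o(d).
\end{equation}
To see this, raise the levels from $0$ to $\eta w_j$. By Lemma \ref{lem:lower} and Theorem \ref{theo:kl}, $\Phi$ increases by at least $\frac{n\eta}2\sum_jw_jq_j-o(nd)$. The derivatives in \eqref{eq:Phi} are non-decreasing in all levels, so the increase is at most $\frac{n\eta}2\sum_jw_jEQ_{jj}+o(nd)$.

\begin{lemma}\label{lem:capture}
Let $\cE$ be a subspace of dimension at most $r_0d$ that is a function of $V$ and an independent seed. For every $h\in(0,c)$,
\[
E\tr\{A(\cE)-D_{t+h}\}_+=o(d).
\]
\end{lemma}

\begin{proof}
Fix a large integer $m$, and put $h'=h/m$ and $\eta=h'/m$. By Lemma \ref{lem:scalar}, one of the points $t'=t,t+h',\ldots,t+h-h'$ satisfies
\[
\tr H(D_{t'+h'})-\tr H(D_{t'})\le Cd/m .
\]
Delete noise components until the dimension is $\lfloor(1-t')n\rfloor$, or keep $V$ if $t'=t$. Since the deleted components can be simulated, $\cE$ is a function of the smaller subspace and a seed. Define $M$, $\Pi$ and $Q$ for this subspace, with all levels equal to $\eta$.

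Apply Lemma \ref{lem:remove} with $k'=\lfloor h'n\rfloor$. Then \eqref{eq:Phi}, Theorem \ref{theo:kl} and Lemma \ref{lem:scalar}(ii) give
\[
E\tr H(\Pi)\le\frac1{h'}\sum_j\{K_j(t'+h')-K_j(t')\}+\frac{d\eta}{2h'}+o(d)\le\tr H(D_{t'})+\frac{Cd}m+o(d).
\]
Since $H''\ge1/2$, expanding two symmetric matrices in their eigenbases gives Klein's inequality
\[
\tr\{H(A)-H(B)-H'(B)(A-B)\}\ge\|A-B\|^2/4 .
\]
We use it for the pairs $(\Pi,MM^T)$ and $(Q,D_{t'})$. For the first pair the linear term is non-negative. For the second its expectation is at least $-o(d)$, by \eqref{eq:overlap} with weights proportional to the bounded numbers $H'(q_j(t'))$. Therefore
\[
E\|\Pi-MM^T\|^2+E\|Q-D_{t'}\|^2\le Cd/m+o(d).
\]
Given the smaller subspace and $y$, the subspace $\cE$ is independent of $S$. Hence
\[
E\|P_\cE(U-M)\|^2=E\tr\{P_\cE(\Pi-MM^T)\}\le\sqrt{r_0d}\,E\|\Pi-MM^T\| .
\]
Moreover $\|A(\cE)-M^TP_\cE M\|_*\le2\sqrt d\,\|P_\cE(U-M)\|$, $M^TP_\cE M\preceq Q$ and $D_{t'}\preceq D_{t+h}$. The function $\tr(\cdot)_+$ is monotone and subadditive, so
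\[
E\tr\{A(\cE)-D_{t+h}\}_+\le Cd\{(r_0/m)^{1/4}+m^{-1/2}\}+o(d).
\]
Let $m\to\infty$.
\end{proof}

The next lemma converts accuracy within the sample to accuracy for a new observation. Take $\Omega=I$. For $\cE\subset V$, let $B(\cE)$ be the upper left $d\times d$ block of the projection onto $\{w\in\R^p:X_cw\in\cE\}$. Its diagonal elements are the numbers $R_j^2$ of the corresponding estimate. Put
\[
\varphi_t(x)=\frac{tx}{1-(1-t)x},\qquad\text{so that}\qquad\varphi_t(q_j(t))=a_j(t).
\]
On symmetric matrices $A\preceq I$ the map $\varphi_t$ is monotone. By the resolvent identity it is $(1/t)$-Lipschitz in trace norm.

\begin{lemma}\label{lem:convert}
If $\cE\subset V$ is as in Lemma \ref{lem:capture}, then $E\|B(\cE)-\varphi_t(A(\cE))\|_\op\to0$.
\end{lemma}

\begin{proof}
Let the columns of $O$ be an orthonormal basis of $\cE$, and put $a=U^TO$. Write $O=S_cW_1+N_cW_2$ and $N_c=Ub+N_\perp$. Then
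\[
(I-UU^T)O=N_\perp W_2,\qquad a=(S_c^TS_c)^{1/2}W_1+bW_2 .
\]
Given $(S,V,O)$, the restriction of $N_\perp N_\perp^T$ to its range is $W_{p-d}(n-1-d)$, and $b$ is an independent standard normal matrix. The errors below are in operator norm.

By (T6), $nW_2^TW_2=(I-a^Ta)/t+o_P(1)$. Consequently $\|bW_2\|_\op=O_P(\sqrt{d/n})$, and (T2) gives $\sqrt nW_1=a+o_P(1)$. Thus
\[
B(\cE)=W_1(W_1^TW_1+W_2^TW_2)^{-1}W_1^T=t\,a(I-c\,a^Ta)^{-1}a^T+o_P(1).
\]
The main term is $\varphi_t(aa^T)=\varphi_t(A(\cE))$. Both matrices have operator norm at most one, so the convergence also holds in mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:converse}]
Let $\cE$ be the column space of $X_c\hat W^T$, and put $A=A(\cE)$ and $A_0=A-(A-D_{t+h})_+$. Then $A_0\preceq D_{t+h}$. As $\varphi_t(x)$ increases with $t$ for $x\in[0,1]$,
\[
\varphi_t(A_0)\preceq\varphi_t(D_{t+h})\preceq\diag(a_j(t+h)).
\]
Lemmas \ref{lem:capture} and \ref{lem:convert} give $E\|B(\cE)-\varphi_t(A_0)\|_*=o(d)$. The trace norm bounds the absolute sum of the diagonal elements, which proves the first claim. Under Assumption \ref{assu:reg} we let $h\downarrow0$.
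\end{proof}

\subsection{Proofs of Section \ref{sec:est}}

Here $S$, $U$ and $V$ refer to the first $n_1$ observations. The number $\varepsilon$ is small, and constants $C$ do not depend on it.

\begin{lemma}\label{lem:select}
Let Assumptions \ref{assu:law} and \ref{assu:dim} hold, and put $\cE'=P_V\hat\cE$. Then $P(\dim\cE'\le2Ld/\varepsilon)\to1$ and
\[
E\tr A(\cE')\ge\tr D_{t-4\varepsilon}-C\varepsilon d-o(d).
\]
\end{lemma}

\begin{proof}
We first show that a good candidate exists. Let $y$ have all levels equal to $\varepsilon^9$. Let $\pi$ be the true posterior of $S$ given $(V^+,y)$, and define $M$ and $Q$ accordingly. The limit of $1-(p+k)/n_1$ is at least $t-4\varepsilon$, so \eqref{eq:overlap} gives
\[
E\|M\|^2\ge\tr D_{t-4\varepsilon}-o(d).
\]
The distribution of $V^+$ given $S$ is the same in the true model and in the working model with $d$ signals. By the chain rule, $E\KL(\pi\|\pi_d(\cdot\mid V^+))$ is at most $I(S;y\mid V^+)$ plus the divergence between the two priors. Hence
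\[
E\KL(\pi\|\pi_d(\cdot\mid V^+))\le\tfrac32\varepsilon^9nd+d\log|\mathcal G| .
\]
By Markov's inequality, $L\KL(\pi\|\pi_d)\le\varepsilon^7nd$ with probability at least $1-C\varepsilon-o(1)$.

Let $\mathcal A$ be the set of $L$-tuples of signal matrices whose centered and orthonormalized versions satisfy $\|L^{-1}\sum_lU^{(l)}-M\|^2\le2d/L$. Markov's inequality gives $\pi^{\otimes L}(\mathcal A)\ge1/2$. By data processing,
\[
\pi_d^{\otimes L}(\mathcal A)\ge\tfrac14\exp\{-2L\KL(\pi\|\pi_d)\}.
\]
There are at least $\exp(\varepsilon^6nd)$ candidates of order $d$. So with probability at least $1-C\varepsilon-o(1)$, one of them comes from a tuple in $\mathcal A$. Let $\cE_*$ be the first such candidate, or the first candidate of order $d$ if there is none. In the former case $\|(I-P_{\cE_*})M\|^2\le2d/L$. Since $\cE_*$ is independent of $S$ given $(V^+,y)$, Jensen's inequality gives
\begin{equation}\label{eq:goodcand}
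E\tr A(\cE_*)\ge E\|P_{\cE_*}M\|^2\ge\tr D_{t-4\varepsilon}-C\varepsilon d-o(d).
\end{equation}

We next show that the scores are accurate. Condition on $S$, $V^+$ and the candidates. Then $P_{V^+}-P_V$ projects onto a uniform $k$-dimensional subspace of the part of $V^+$ orthogonal to $U$, which has dimension $p+k-d$. For a candidate $\cE$ of order $r\ge1$, the trace in the score has mean
\[
\frac k{p+k-d}\{\dim\cE-\tr A(\cE)\}.
\]
It is a $2\sqrt{Lr}$-Lipschitz function of a Haar matrix. The bias of the score as an estimate of $\tr A(\cE)$ is $O(Lrd/n)=o(r)$. For large $n$, fact (T5) therefore gives
\[
P\big(|\operatorname{score}(\cE)-\tr A(\cE)|>\varepsilon r/2\big)\le2\exp(-\varepsilon^5nr/C).
\]
For small $\varepsilon$, the sum of these bounds over all candidates tends to zero.

With probability tending to one, the order $\hat r$ of $\hat\cE$ thus satisfies
\[
\tr A(\hat\cE)-\varepsilon\hat r/2\ge\max\{0,\ \tr A(\cE_*)-3\varepsilon d/2\}.
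\]
In particular $\hat r\le2d/\varepsilon$. Finally, $\|P_{\cE'}v\|\ge\|P_{\hat\cE}v\|$ for $v\in V$, because $u^Tv=(P_Vu)^Tv$ for $u\in\hat\cE$. So $\tr A(\cE')\ge\tr A(\hat\cE)$, and \eqref{eq:goodcand} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:attain}]
Write $a_j=a_j(t)$, and let $\mathcal R$ be the set of recoverable signals. Put
\[
g_j=\alpha\gamma_j^2a_j^3+(1-\alpha)\kappa_j^2a_j^4 .
\]
By Lemma \ref{lem:scalar}(i), there is $\theta_0=\theta_0(C_0,c)>0$ such that $g_j\ge2\theta_0$ for $j\in\mathcal R$. Outside $\mathcal R$ we have $g_j=0$.

\emph{Step 1: the reduced model.} Replace $\cE'$ by the zero subspace if its dimension $r$ exceeds $2Ld/\varepsilon$. This event has vanishing probability. Apply Lemma \ref{lem:capture} to the first $n_1$ observations, and write $A=A(\cE')$. This gives $E\tr(A-D_{t+\varepsilon})_+=o(d)$. A symmetric matrix $Y$ satisfies $\|Y\|_*=2\tr Y_+-\tr Y$, so Lemma \ref{lem:select} yields
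\[
E\|A-D_t\|_*\le2\tr(D_{t+\varepsilon}-D_{t-4\varepsilon})+C\varepsilon d+o(d).
\]
The functions $\mmse_j$ are uniformly Lipschitz, so Assumption \ref{assu:reg} also holds with $q_j$ in place of $\lambda_j$. The limit of $1-p/n_1$ is within $C\varepsilon$ of $t$. By Lemma \ref{lem:convert}, $B=B(\cE')$ therefore satisfies
\[
\lim_{\varepsilon\downarrow0}\limsup_n d^{-1}E\|B-\diag(a_j)\|_*=0 .
\]
Fix $\zeta\in(0,1)$ and condition on the first $n_1$ observations and on steps 1--3 of the algorithm. By Markov's inequality, it suffices to treat the case $\|B-\diag(a_j)\|_*\le\zeta^2d$. We show that then, with probability tending to one,
\begin{equation}\label{eq:goal}
|\hat d-d_c|+\Delta(\hat W)\le C(\zeta+\varepsilon)d .
\end{equation}

Let $x'\in\R^r$ be the vector of the selected combinations, standardized with its population mean and covariance matrix. Put $T=E(x's^T)$, so that $T^TT=B$. By additivity of cumulants, the population index in the unit direction $u$ is
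\[
G(u)=\alpha\Big\{\sum_j\gamma_j(T^Tu)_j^3\Big\}^2+(1-\alpha)\Big\{\sum_j\kappa_j(T^Tu)_j^4\Big\}^2 .
\]
It is a $C$-Lipschitz function of $T^Tu$ on the unit ball, and $G(u)\le C\|T^Tu\|^2$.

\emph{Step 2: the sample index.} The vector $x'$ is a linear function of at most $d+r=o(k)$ independent standardized variables. Its sample mean in the last $k$ observations thus tends to zero, and by (T2) its sample covariance matrix tends to $I$ in operator norm. Up to a rotation, which does not affect the maximization, sample standardization changes every unit direction by $o_P(1)$, uniformly.

The clipped powers are Lipschitz functions. Symmetrization and the contraction inequality bound the expected uniform error of their sample means by $C\varepsilon^{-3}\sqrt{r/k}=o(1)$. The eighth moments of $u^Tx'$ are bounded, so clipping causes a bias of at most $C\varepsilon^4$. Hence
\[
\sup_u|\hat G(u)-G(u)|\le C\varepsilon^4+o_P(1).
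\]
Each selected direction $u_l$ has $\hat G(u_l)\ge\theta$, and thus $G(u_l)\ge\theta/2$ with probability tending to one. Since $\sum_lG(u_l)\le Cd$, it follows that $\hat d\le Cd$.

\emph{Step 3: the maximizer.} Regard $\R^r$ as a subspace of $\R^{r+d}$, and write $T=OB^{1/2}$, where $O$ has orthonormal columns $o_1,\ldots,o_d$. Put $T_0=O\diag(\sqrt{a_j})$. By (T4), $\|T-T_0\|^2\le\zeta^2d$. Let $G_0$ be the index with $T_0$ in place of $T$. On any orthonormal system of size at most $Cd$, the sums of $G$ and $G_0$ differ by at most $C\zeta d$. As in the proof of Theorem 4.1 of \cite{VNO}, the Cauchy--Schwarz inequality gives
\[
G_0(u)\le\sum_{j\in\mathcal R}g_j(o_j^Tu)^4,\qquad G_0(o_j)=g_j .
\]

For $j\in\mathcal R$, the normalized columns $T_j/\sqrt{a_j}$ lie in $\R^r$, and their total squared distance from the $o_j$ is at most $C\zeta^2d$. Comparing singular values shows that $r\ge d_c-C\zeta^2d$. Keep $\min(r,d_c)$ of these columns and take their polar factor. This is an orthonormal system in $\R^r$, again at total squared distance at most $C\zeta^2d$ from the corresponding $o_j$. The selected system has at least its criterion value, so
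\[
\sum_{l=1}^{\hat d}\{G_0(u_l)-\theta\}\ge\sum_{j\in\mathcal R}(g_j-\theta)-C(\zeta+\varepsilon)d .
\]
Put $x_j=\sum_l(o_j^Tu_l)^4$. Then $x_j\le\max_l(o_j^Tu_l)^2\le1$ and $\sum_{j\in\mathcal R}x_j\le\hat d$. The last two displays give
\[
\sum_{j\in\mathcal R}(g_j-\theta)(1-x_j)+\theta\Big(\hat d-\sum_{j\in\mathcal R}x_j\Big)\le C(\zeta+\varepsilon)d .
\]
Both terms are non-negative, and $g_j-\theta\ge\theta$. Hence $\sum_{j\in\mathcal R}(1-x_j)$ and $|\hat d-d_c|$ are at most $C(\zeta+\varepsilon)d$.

Match $j\in\mathcal R$ with $u_l$ whenever $(o_j^Tu_l)^2>1/2$. No row and no signal is used twice. For a matched signal, $\rho_j^2=(T_j^Tu_l)^2+o_P(1)$ uniformly, so
\[
|\rho_j^2-a_j|\le1-x_j+2\|T_j-\sqrt{a_j}\,o_j\|+o_P(1).
\]
An unmatched $j\in\mathcal R$ has $|\rho_j^2-a_j|\le1\le2(1-x_j)$, and the signals outside $\mathcal R$ contribute zero. Summing over $j$ proves \eqref{eq:goal}.
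\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mdi}]
Minimizing over the scale of each row shows that $D^2=1-d^{-1}\max\sum_j\rho_j^2$, with the maximum taken over matchings. Since $\rho_j^2\le R_j^2$, the first claim follows from Theorem \ref{theo:converse}. Truncation removes at most $|\hat d-d_c|$ rows, so the second follows from Theorem \ref{theo:attain}.
\end{proof}

\end{document}
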